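\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,booktabs}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ws}{W_{\Sigma}}
\newcommand{\zs}{Z_{\Sigma}}
\newcommand{\rzs}{R_{Z_{\Sigma}}}
\newcommand{\lzs}{L_{Z_{\Sigma}}}
\newcommand{\Mb}{\mathbf{M}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\fb}{\mathbf{f}}

\begin{document}
\title{Decentralized Secure Aggregation with Limited Overhearing: From Private Links to Broadcast}
\author{Claude}
\date{Autonomous unpublished manuscript}
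\maketitle

\begin{abstract}
In decentralized secure aggregation (DSA), each of $K$ users must learn the sum of all inputs and nothing else, even when colluding with $T\le K-3$ others. If every user broadcasts once, a dealer must generate $K-1$ key bits per bit of the sum, regardless of $T$. We ask how much of this cost arises because everyone hears every message. In our model, each transmission is heard by exactly $d$ other users, chosen by a schedule fixed in advance. The users may interact for any number of rounds and may toss local coins. For independent uniform inputs, passive collusion and perfect security, we determine the optimal region of the communication, individual key, source key and coin rates, for every $d$. Without coins, the optimal individual key rate is
$\theta=1-\frac{K-1}{K-T-2}\binom{K-T-1}{d+1}\big/\binom{K}{d+1}$,
and the optimal source key rate is $(K-1)\theta$. Over private links ($d=1$) we have $\theta=(T+1)/K$, so fewer than $T+1$ key bits per bit of the sum serve the whole network. Two rounds approach these rates for long inputs, whereas one round saves no key for any $d$. The known rate region of broadcast DSA and the known total rates of dealer-free secure all-reduce are two boundary cases of the result.
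\end{abstract}

\section{Introduction}
In federated learning (FL), users train a common model by repeatedly adding up their local updates~\cite{mcmahan}. A single update can expose the data behind it. Secure aggregation (SA) therefore masks the updates so that only their sum is revealed~\cite{bonawitz}. Information-theoretic SA asks how much communication and secret key this takes when no leakage at all is allowed. For one server and a trusted key dealer, the answer was given by Zhao and Sun~\cite{zhaosun}.

Zhang \emph{et al.}~\cite{dsa,dsalong} removed the server. In their \emph{decentralized secure aggregation} (DSA) problem, each of $K$ users broadcasts one message to all others. Every user must recover the sum and learn nothing more, even when colluding with $T$ other users. The optimal communication, individual key and source key rates are $(R_X,R_Z,\rzs)=(1,1,K-1)$. Later work treats user dropouts~\cite{dropout}, and neighborhood sums over regular graphs and rings~\cite{regular,ring}.

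A second line of work has private links and no dealer. The number of random bits needed for a private sum is a classical question in cryptography~\cite{km,kor,blundo,gis}. Yi \emph{et al.}~\cite{yi} found the optimal rates when the users first set up their own keys and then upload to a server. Closest to this paper, Sun~\cite{sun} determined the capacity of fully interactive secure summation with independent local randomness. When all users want the sum (secure all-reduce) and coalitions have size $t$, the optimal total randomness rate is $t(K-1)/(K-t)$, and the optimal total communication rate is $K(K-1)/(K-t)+K-1$.

The two answers behave differently. Sun's rates depend on the coalition size. The DSA rates do not, and protection against one curious user already costs $K-1$ key bits. A distinctive feature of DSA is that every potential adversary hears every message. This suggests a question which, to our knowledge, has not been studied: \emph{how much key is needed if each transmission is heard by only $d$ of the other users?} The parameter $d$ can model the number of users tuned to a subchannel or covered by a beam. A small $d$ hides more transmissions from a coalition, but makes it more expensive to deliver the sum to everyone.

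We answer this question for all $1\le d\le K-1$ and $0\le T\le K-3$, with uniform inputs, passive users and perfect security. A scheme may use dealer keys, local coins and any fixed schedule of transmissions. Theorem~\ref{thm:main} gives the complete region of the four resulting rates. In particular, \emph{the key rates $(1,K-1)$ of~\cite{dsa} are optimal exactly when $d\ge K-T-1$, and over private links both shrink by the factor $(T+1)/K$.} The theorem also gives the exact tradeoff between dealer keys and local coins. The scheme draws all keys from one binary linear code and collects different bits of the sum at different users. The converse splits the key entropy into the part revealed by the transcript and the part that stays hidden, and bounds the protection that each part can give.

\section{Problem Formulation}
There are $K\ge3$ users. User $k\in[K]$ has an \emph{input} $W_k$, uniform on $\F_2^L$, and wants $\ws\triangleq\sum_{k}W_k$. Before the aggregation, a dealer draws a \emph{source key} $\zs$ of $\lzs$ bits. It privately gives User $k$ an \emph{individual key} $Z_k$ of $L_Z$ bits, which is a function of $\zs$. User $k$ also has \emph{local coins} $U_k$, and these have $L_U$ bits in total over all users. We assume that
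\begin{equation}\label{eq:indep}
W_1,\dots,W_K,\;U_1,\dots,U_K,\;\zs\quad\text{are mutually independent.}
\end{equation}
We write $W=(W_k)_{k\in[K]}$ and $W_\Sc=(W_k)_{k\in\Sc}$, and similarly for other variables.

A scheme consists of finitely many transmissions $X=(X_1,\dots,X_n)$. Transmission $i$ has a sender $s_i$, a length of $\lambda_i$ bits, and a set of \emph{listeners} $\Dc_i\subseteq[K]\setminus\{s_i\}$ with $|\Dc_i|=d$. The designer chooses these in advance. The listeners receive $X_i$ without error, and the remaining users receive nothing. We call $\Gc_i\triangleq\Dc_i\cup\{s_i\}$ the \emph{group} of the transmission. The view of User $k$ just before transmission $i$ is
\begin{equation}
V_k^i\triangleq\big(W_k,Z_k,U_k,\{X_j: j<i,\ k\in\Gc_j\}\big),
\end{equation}
and its final view is $V_k\triangleq V_k^{n+1}$. Each $X_i$ is a function of $V_{s_i}^i$. A scheme has $r$ \emph{rounds} if its transmissions form $r$ consecutive blocks, and no transmission uses another one from its own block. We require
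\begin{equation}\label{eq:rec}
\mathrm{[Recovery]}\qquad H(\ws\mid V_k)=0,\qquad\forall k\in[K].
\end{equation}

\textbf{Security model.} The users follow the protocol, but a user may pool its view with those of up to $T$ others, where $0\le T\le K-3$. Thus
\begin{equation}\label{eq:sec}
\mathrm{[Security]}\qquad I(W;V_\Sc\mid \ws,W_\Sc)=0,\qquad\forall\Sc\subset[K],\ 1\le|\Sc|\le T+1.
\end{equation}

The per-user communication rate, individual key rate, source key rate and total coin rate are
\begin{equation}
R_X\triangleq\frac{\sum_i\lambda_i}{KL},\qquad R_Z\triangleq\frac{L_Z}{L},\qquad \rzs\triangleq\frac{\lzs}{L},\qquad R_U\triangleq\frac{L_U}{L}.
\end{equation}
A tuple $(R_X,R_Z,\rzs,R_U)$ is achievable if, for some $L$, a scheme satisfying (\ref{eq:rec}) and (\ref{eq:sec}) has rates no larger than these. The optimal rate region $\Rc^*$ is the closure of the set of achievable tuples. The model of~\cite{dsa} is the case of one round, no coins and $d=K-1$.

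\section{Main Result}
Define
\begin{equation}\label{eq:par}
m\triangleq K-T-1,\qquad p\triangleq\frac{\binom{m}{d+1}}{\binom{K}{d+1}},\qquad \theta(\rho)\triangleq1-\frac{p\,(K-1+\rho)}{m-1}.
\end{equation}
Here $m$ is the number of users outside a largest coalition, so $2\le m\le K-1$. The number $p$ is the probability that a uniformly random coalition of $T+1$ users misses a given group. It is zero when $d\ge m$.

\begin{theorem}\label{thm:main}
For $K\ge3$, $0\le T\le K-3$ and $1\le d\le K-1$,
\begin{equation}\label{eq:region}
\Rc^*=\bigcup_{\rho\ge0}\left\{(R_X,R_Z,\rzs,R_U)\in\mathbb{R}_{\ge0}^4\;\left|\;
\begin{aligned}
KR_X&\ge (K-1)\tfrac{d+1}{d}+\rho,\\
R_Z&\ge\theta(\rho),\\
\rzs&\ge(K-1)\,\theta(\rho),\\
R_U&\ge\rho
\end{aligned}\right.\right\}.
\end{equation}
Every point of $\Rc^*$ is approached by binary linear schemes with three rounds. For the points with $\rho=0$, two rounds and no coins suffice.
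\end{theorem}

Setting $R_U=0$ gives the answer in terms of the three rates of~\cite{dsa}.

\begin{corollary}\label{cor:nocoins}
Without local coins, the optimal rate region is
\begin{equation}
R_X\ge\frac{(K-1)(d+1)}{Kd},\qquad R_Z\ge\theta(0),\qquad\rzs\ge(K-1)\,\theta(0).
\end{equation}
For $d=1$, the three bounds are $2(K-1)/K$, $(T+1)/K$ and $(T+1)(K-1)/K$.
\end{corollary}

No saving in key is possible without interaction.

\begin{theorem}\label{thm:one}
For $K,T,d$ as in Theorem~\ref{thm:main}, every one-round scheme, with or without coins, has $R_Z\ge1$ and $\rzs\ge K-1$.
\end{theorem}

Section~\ref{sec:scheme} proves achievability, and Section~\ref{sec:conv} proves the lower bounds. We first note three consequences.

\emph{1) Dependence on the collusion threshold.} We have $\theta(0)=1$ exactly when $d\ge K-T-1$, that is, when every largest coalition hears every transmission. Broadcast always lies in this range, which explains why $T$ is absent from the rates of~\cite{dsa}. In general, $\theta(0)\le1-p\le(d+1)(T+1)/K$ by the union bound. The optimal source key rate is therefore below $(d+1)(T+1)$, however many users there are. Table~\ref{tab} gives an example.

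\emph{2) Keys versus coins.} Until the dealer is no longer needed, each coin costs one more transmitted bit and replaces $p(K-1)/(m-1)<1$ source key bits.

\emph{3) No dealer.} Schemes with no dealer exist if and only if $d\le K-T-2$. Their optimal coin rate is $(m-1)/p-(K-1)$, and their optimal total communication rate is $(m-1)/p+(K-1)/d$. For $d=1$ these values are due to Sun~\cite{sun}, with $t=T+1$. He also determines how the coins may be divided among the users, which we do not study. The quantity $(m-1)/p$ also occurs as the total size of optimal symmetric groupwise keys in~\cite{zhaosun}, with group size $d+1$ and $T+1$ colluding users.

\begin{table}[t]
\centering
\caption{Optimal rates without coins for $K=6$ and $T=1$}\label{tab}
\begin{tabular}{cccccc}
\toprule
$d$ & 1 & 2 & 3 & 4 & 5\\
\midrule
$R_X$ & $5/3$ & $5/4$ & $10/9$ & $25/24$ & $1$\\
$R_Z$ & $1/3$ & $2/3$ & $8/9$ & $1$ & $1$\\
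$\rzs$ & $5/3$ & $10/3$ & $40/9$ & $5$ & $5$\\
\bottomrule
\end{tabular}
\end{table}

\section{Proposed Scheme}\label{sec:scheme}
We begin with private links, where the construction is explicit, and then treat every $d$. In both cases we verify the following condition.
\begin{quote}
(S) For each $\Sc$ with $|\Sc|=T+1$, the distribution of $V_\Sc$ is the same under any two input tuples that agree on $\Sc$ and have the same sum.
\end{quote}
Condition (S) gives (\ref{eq:sec}) for $|\Sc|=T+1$. It also covers a smaller coalition $\Sc'$. Indeed, two tuples that agree on $\Sc'$ and have the same sum are joined by a sequence of sum-preserving changes, each affecting two users outside $\Sc'$. Since $m\ge2$, each such pair lies outside some $\Sc\supset\Sc'$ of size $T+1$. Hence no step changes the distribution of $V_{\Sc'}$.

\subsection{Motivating Examples}
\begin{example}[$K=3$, $T=0$, $d=1$]
Take the keys $Z_1=N_1$, $Z_2=N_2$, $Z_3=N_1+N_2$ of~\cite[Example~1]{dsa}, where $N_1,N_2$ are independent uniform bits. Under broadcast they protect inputs of one bit. Over private links they protect inputs $W_k=(W_{k,1},W_{k,2},W_{k,3})$ of three bits.

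In the first round, User $k$ sends $W_{k,j}+Z_k$ to each User $j\ne k$. User $j$ adds the two received bits to $W_{j,j}+Z_j$ and obtains bit $j$ of $\ws$. In the second round it sends this bit to the other two users. Hence $(R_X,R_Z,\rzs)=(4/3,1/3,2/3)$.

Each key bit masks two transmissions, but no listener hears both. For instance, User 1 receives $W_{2,1}+N_2$, which is uniform and independent of $(W,N_1)$. Everything else it receives is a function of this bit, $W_1$, $N_1$ and $\ws$. The other users are symmetric, so (S) holds. \hfill$\lozenge$
\end{example}

\begin{example}[$d=1$, any $K$ and $T$]
Let $q\ge K$ be a power of two, let $\beta_1,\dots,\beta_K\in\F_q$ be distinct, and let $W_k\in\F_q^K$. The keys are polynomials over $\F_q$ of degree at most $T$, uniform subject to $\sum_kZ_k=0$. User $k$ sends $W_{k,j}+Z_k(\beta_j)$ to each User $j\ne k$, who computes symbol $j$ of $\ws$ and sends it to all others. This attains the rates of Corollary~\ref{cor:nocoins} exactly.

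For $|\Sc|=T+1$, evaluation at $\{\beta_j\}_{j\in\Sc}$ is a linear bijection from these polynomials to $\F_q^{T+1}$. Given $Z_\Sc$, the array $(Z_k(\beta_j))_{k\notin\Sc,j\in\Sc}$ is therefore uniform subject to its column sums. So is the masked array that $\Sc$ receives, whose column sums are functions of $(\ws,W_\Sc,Z_\Sc)$. This proves (S). \hfill$\lozenge$
\end{example}

Reusing randomness across many sums goes back to~\cite{kor}. The scheme of~\cite{sun} also combines a few sharings of zero and routes different sums through different users. A further difficulty appears when $d\ge2$. The users who overhear the traffic for one bit of the sum must also transmit, and are overheard in turn. A coalition then sees different coordinates of different users' masked inputs, and the keys must hide all these patterns at once.

\subsection{General Scheme}
Fix a rational $\rho\ge0$. Choose $L$ large, such that $L$ and $J\triangleq\rho L$ are multiples of $K!$. With $x^+\triangleq\max\{x,0\}$, put
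\begin{equation}\label{eq:kappa}
\kappa\triangleq\min\Big\{L,\ \big(\lfloor(1-\theta(\rho))L\rfloor-2K-1\big)^+\Big\}.
\end{equation}

\subsubsection{Schedule}
Assign to each coordinate $\ell\in[L]$ a triple $(c_\ell,\Cc_\ell,x_\ell)$. It consists of a set $\Cc_\ell$ of $d$ users, a \emph{collector} $c_\ell\in\Cc_\ell$, and a user $x_\ell\notin\Cc_\ell$. Every such triple is used equally often. Each User $k\ne c_\ell$ will send one bit for coordinate $\ell$, with group
\begin{equation}
\Gc_{\ell,k}\triangleq\begin{cases}\Cc_\ell\cup\{k\},&k\notin\Cc_\ell,\\ \Cc_\ell\cup\{x_\ell\},&k\in\Cc_\ell\setminus\{c_\ell\}.\end{cases}
\end{equation}
This group has $d+1$ members, including $k$ and $c_\ell$. Assign to each $j\in[J]$ a group $\Gc'_j$ of $d+1$ users and two distinct users $a_j,b_j\in\Gc'_j$, again using every such triple equally often. One coin will be sent with group $\Gc'_j$.

Let $\Ac$ be a set of $m$ users. The following subsets of $\Ac$ record what the coalition $[K]\setminus\Ac$ does not hear.
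\begin{itemize}
\item For $\ell\in[L]$, the set $\Ec_\ell$ consists of all $k\neq c_\ell$ with $\Gc_{\ell,k}\subseteq\Ac$, together with $c_\ell$ if there is at least one such $k$.
\item For $j\in[J]$, the set $\Ec_{L+j}$ is $\{a_j,b_j\}$ if $\Gc'_j\subseteq\Ac$, and is empty otherwise.
\end{itemize}
The schedule treats all users alike. Hence the multiset $\{\Ec_i\}_{i\in[L+J]}$ is invariant under permutations of $\Ac$. For the same reason, the $(K-1)L+J$ scheduled bits are spread evenly over all groups, so a fraction $p$ of them have their group inside $\Ac$. Counting these bits gives
\begin{equation}\label{eq:count}
\sum_{i=1}^{L+J}(|\Ec_i|-1)^+=p\,(K-1+\rho)L=(m-1)(1-\theta(\rho))L.
\end{equation}

\subsubsection{Key Design}
We need a code with the property below. It is the agreement property studied in list decoding, and over large fields it is closely related to the results of Brakensiek, Gopi and Makam~\cite{bgm} (see \cite[Theorem~2.11]{agl}). The symmetry of our schedule and the slack in (\ref{eq:kappa}) allow a direct proof over $\F_2$.

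\begin{lemma}\label{lem:code}
There are $\vb_1,\dots,\vb_{L+J}\in\F_2^\kappa$ such that $\Mb\triangleq[\vb_1\cdots\vb_L]$ has rank $\kappa$ and the following holds for every set $\Ac$ of $m$ users. If vectors $\fb_k\in\F_2^\kappa$, $k\in\Ac$, satisfy
\begin{equation}\label{eq:agree}
\fb_k^{\rm T}\vb_i=\fb_{k'}^{\rm T}\vb_i\qquad\text{for all }i\in[L+J]\text{ and }k,k'\in\Ec_i,
\end{equation}
then all the $\fb_k$ are equal.
\end{lemma}

\begin{IEEEproof}
The case $\kappa=0$ is trivial, so let $\kappa\ge1$. Choose the $\vb_i$ independently and uniformly. Fix $\Ac$ and a nonconstant tuple $(\fb_k)$. For nonempty $\Bc\subseteq\Ac$, let $r(\Bc)$ be the dimension of the affine hull of $\{\fb_k\}_{k\in\Bc}$. Put $r(\emptyset)=0$ and $r=r(\Ac)\ge1$. Condition (\ref{eq:agree}) confines $\vb_i$ to a subspace of codimension $r(\Ec_i)$, so it holds with probability $2^{-\sum_ir(\Ec_i)}$.

Let $\bar r_j$ be the average of $r(\Bc)$ over the sets of size $j$, so that $\bar r_1=0$ and $\bar r_m=r$. The increment $\bar r_{j+1}-\bar r_j$ is the probability that a random member of the tuple lies outside the affine hull of $j$ other random members. It is nonincreasing in $j$, and therefore $\bar r_j\ge(j-1)r/(m-1)$. Permutation invariance, (\ref{eq:count}) and (\ref{eq:kappa}) now give
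\begin{equation}
\sum_ir(\Ec_i)\ge\frac{r}{m-1}\sum_i(|\Ec_i|-1)^+=r(1-\theta(\rho))L\ge r(\kappa+2K+1).
\end{equation}

Condition (\ref{eq:agree}) is unchanged by translating the tuple, so we may take its first member to be zero. For a given $r$, there are then at most $2^{r\kappa}2^{r(m-1)}$ tuples: choose a basis of their span, and then the coordinates of the other $m-1$ members. Since $m-1\le K-2$, the probability that (\ref{eq:agree}) holds for some $\Ac$ and some nonconstant tuple is at most
\begin{equation}
2^K\sum_{r\ge1}2^{-r(K+3)}\le\frac14.
\end{equation}
Since $\kappa\le L$, the matrix $\Mb$ has rank $\kappa$ with probability at least $\prod_{i\ge1}(1-2^{-i})>1/4$. Hence some choice has both properties.
\end{IEEEproof}

Fix such vectors, and choose $\ub_j\in\F_2^L$ with $\Mb\ub_j=\vb_{L+j}$ for $j\in[J]$. All these vectors are public. The dealer draws $Z_1,\dots,Z_{K-1}$ independently and uniformly from $\ker\Mb\subseteq\F_2^L$, and sets $Z_K=Z_1+\dots+Z_{K-1}$. Each key is specified by $L-\kappa$ bits.

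\subsubsection{Messages and Input Sum Recovery}
The scheme has three rounds, of which the first is empty when $\rho=0$.

\emph{Round 1.} For each $j\in[J]$, User $a_j$ tosses a uniform bit $B_j$ and sends it with group $\Gc'_j$. Each User $k$ then forms
\begin{equation}\label{eq:Y}
Y_k\triangleq W_k+Z_k+\sum_{j:\,k\in\{a_j,b_j\}}B_j\ub_j\ \in\F_2^L.
\end{equation}
The keys sum to zero and each coin is added by two users, so $\sum_kY_k=\ws$.

\emph{Round 2.} For each $\ell\in[L]$, every User $k\ne c_\ell$ sends $Y_{k,\ell}$ with group $\Gc_{\ell,k}$. The collector $c_\ell$ hears all these bits and adds its own, which gives bit $\ell$ of $\ws$.

\emph{Round 3.} Each user is the collector of $L/K$ bits of $\ws$. It regards them as $d$ symbols of the field of size $2^{L/(Kd)}$ and encodes them with a Reed--Solomon code of length $K-1$ and dimension $d$. It arranges the other $K-1$ users in a cycle and sends the $i$th coded symbol to the $d$ consecutive users starting at position $i$. Each of the other users hears $d$ coded symbols and decodes. Thus every user recovers $\ws$.

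\subsubsection{Performance}
The three rounds carry $\rho L$, $(K-1)L$ and $(K-1)L/d$ bits, divided equally among the senders. Hence
\begin{equation}
KR_X=(K-1)\tfrac{d+1}{d}+\rho,\qquad R_Z=1-\kappa/L,\qquad\rzs=(K-1)R_Z,\qquad R_U=\rho.
\end{equation}
As $L\to\infty$, $R_Z\to\theta(\rho)^+$. Irrational values of $\rho$ follow by taking the closure. If $\theta(\rho)<0$, then $\kappa=L$ for large $L$, and the scheme uses no dealer at all.

\subsubsection{Proof of Security}
Fix $\Sc$ of size $T+1$, and let $\Ac=[K]\setminus\Sc$. Consider the subspace of $(\F_2^\kappa)^\Ac$ formed by the tuples $\big(\sum_iy_{k,i}\vb_i\big)_{k\in\Ac}$, where the bits $y_{k,i}$ satisfy
\begin{equation}\label{eq:y}
y_{k,i}=0\ \text{ for }k\notin\Ec_i,\qquad\sum_{k\in\Ac}y_{k,i}=0\ \text{ for all }i\in[L+J].
\end{equation}
Its orthogonal complement is the set of solutions of (\ref{eq:agree}), which by Lemma~\ref{lem:code} is the set of constant tuples. So the subspace consists of all tuples with zero sum.

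Let $w,w'$ be input tuples that agree on $\Sc$ and have the same sum, and put $\delta_k=w_k+w'_k$. The tuple $(\Mb\delta_k)_{k\in\Ac}$ has zero sum. Hence there are bits satisfying (\ref{eq:y}) with $\Mb\delta_k=\sum_iy_{k,i}\vb_i$ for all $k\in\Ac$. Define
\begin{equation}\label{eq:zeta}
\zeta_k\triangleq\delta_k+(y_{k,1},\dots,y_{k,L})^{\rm T}+\sum_{j\in[J]}y_{k,L+j}\ub_j,\qquad k\in\Ac.
\end{equation}
Then $\Mb\zeta_k=0$ and $\sum_{k\in\Ac}\zeta_k=0$. Let $\sigma_j=y_{a_j,L+j}=y_{b_j,L+j}$ if $\Gc'_j\subseteq\Ac$, and let $\sigma_j=0$ otherwise. The translation
\begin{equation}
Z_k\mapsto Z_k+\zeta_k\quad(k\in\Ac),\qquad B_j\mapsto B_j+\sigma_j\quad(j\in[J])
\end{equation}
preserves the joint distribution of the keys and coins.

Now replace $w$ by $w'$ and apply this translation. The inputs and keys of $\Sc$ do not change. Neither does any coin whose group meets $\Sc$, so $Y_k$ is unchanged for $k\in\Sc$. For $k\in\Ac$, (\ref{eq:Y}) and (\ref{eq:zeta}) show that $Y_{k,\ell}$ changes by $y_{k,\ell}$. If $\Sc$ hears this bit in Round 2, then $k\ne c_\ell$ and $\Gc_{\ell,k}\not\subseteq\Ac$, so $k\notin\Ec_\ell$ and $y_{k,\ell}=0$. Finally, Round 3 depends only on the sum. Thus $V_\Sc$ is unchanged. This proves (S) and completes the achievability part of Theorem~\ref{thm:main}.

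\section{Converse}\label{sec:conv}
Fix any scheme, linear or not, that satisfies (\ref{eq:rec}) and (\ref{eq:sec}). Define
\begin{equation}
\Pi\triangleq(X,\ws),\qquad\Omega_k\triangleq(W_k,U_k),\qquad\rho\triangleq H(X\mid W,Z)/L.
\end{equation}
Since $X$ is a function of $(W,Z,U)$, we have $0\le\rho\le R_U$. We show that this one value of $\rho$ satisfies the other three inequalities in (\ref{eq:region}). We write $X_{<i}=(X_1,\dots,X_{i-1})$.

\subsection{Lemmas and Corollaries}
The first lemma is a version with dealer keys of a standard cut-and-paste fact; compare~\cite[Lemma~1]{sun}.

\begin{lemma}\label{lem:det}
For every $k\in[K]$, $H(W_k\mid X,Z_k)=0$.
\end{lemma}

\begin{IEEEproof}
Take two outcomes $(w,z,u)$ and $(w',z',u')$ of positive probability that have the same transcript $x$ and satisfy $z_k=z'_k$. In the first outcome, replace $(w_k,u_k)$ by $(w'_k,u'_k)$. By (\ref{eq:indep}), the new outcome has positive probability. Its transcript is again $x$, by induction over the transmissions: User $k$ acts as in the second outcome, and all others act as in the first. Any User $j\ne k$ has the same view as in the first outcome, and so recovers the same sum. Hence $w_k=w'_k$.
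\end{IEEEproof}

\begin{corollary}\label{cor:ent}
$H(X\mid\ws,Z)=(K-1+\rho)L$, and $H(X\mid\ws)=(K-1+\rho)L+I(Z;\Pi)$.
\end{corollary}

\begin{IEEEproof}
By Lemma~\ref{lem:det}, $H(\Pi\mid Z)=H(W,X\mid Z)=(K+\rho)L$. Hence $H(\Pi)=(K+\rho)L+I(Z;\Pi)$. Subtract $H(\ws\mid Z)=H(\ws)=L$ from these two identities.
\end{IEEEproof}

Next, the transcript reveals no more about the keys jointly than the total it reveals about them one by one. The first step of the proof is a familiar property of interactive communication (see, e.g.,~\cite{cn}).

\begin{lemma}\label{lem:sub}
$I(Z;\Pi)\le\sum_kI(Z_k;\Pi)$.
\end{lemma}

\begin{IEEEproof}
Put $X_{n+1}=\ws$ and $s_{n+1}=1$. For every $i\le n+1$, $X_i$ is a function of $(\Omega_{s_i},Z_{s_i},X_{<i})$. Therefore $H(X_i\mid X_{<i})\le\sum_kI(\Omega_k,Z_k;X_i\mid X_{<i})$. Summing over $i$,
\begin{align}
H(\Pi)\le\sum_kI(\Omega_k,Z_k;\Pi)
&\le\sum_kI(Z_k;\Pi)+\sum_kI(\Omega_k;\Pi,Z)\notag\\
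&\le\sum_kI(Z_k;\Pi)+I(\Omega;\Pi,Z),
\end{align}
where the last step uses the independence of $\Omega_1,\dots,\Omega_K$. Finally, $I(\Omega;\Pi,Z)=H(\Pi\mid Z)$, because $\Omega$ is independent of $Z$ and $\Pi$ is a function of $(\Omega,Z)$.
\end{IEEEproof}

To measure the key entropy that the transcript leaves hidden, let $\tau$ be a uniformly random ordering of the users, and define
\begin{equation}
\alpha_j\triangleq\mathbb{E}_\tau\,H\big(Z_{\tau(j)}\mid\Pi,Z_{\tau(1)},\dots,Z_{\tau(j-1)}\big),\qquad j\in[K].
\end{equation}
Conditioning reduces entropy. So, by symmetry and the chain rule, as in Han's inequalities~\cite{han},
\begin{equation}\label{eq:alpha}
\alpha_1\ge\dots\ge\alpha_K\ge0,\qquad\sum_{j=1}^K\alpha_j=H(Z\mid\Pi),\qquad\alpha_1=\frac1K\sum_kH(Z_k\mid\Pi).
\end{equation}
Both key bounds will follow from the next lemma. Its step (\ref{eq:first}) adapts the averaging over coalitions in~\cite{sun}. The two terms on the right of (\ref{eq:key}) account for the dealer.

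\begin{lemma}\label{lem:key}
It holds that
\begin{equation}\label{eq:key}
\theta(\rho)L\le\frac1K\,I(Z;\Pi)+\frac{1}{m-1}\sum_{j=T+2}^{K-1}\alpha_j.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $\Sc=\{\tau(1),\dots,\tau(T+1)\}$. The view $V_\Sc$ determines $\ws$, $W_\Sc$ and $Z_\Sc$. By (\ref{eq:sec}),
\begin{equation}\label{eq:split}
(m-1)L=H(W\mid\ws,W_\Sc)=H(W\mid V_\Sc)\le H(X\mid V_\Sc)+H(W\mid\Pi,Z_\Sc).
\end{equation}
The view contains every transmission whose group meets $\Sc$, and each group misses $\Sc$ with probability $p$. By the chain rule and Corollary~\ref{cor:ent},
\begin{align}
\mathbb{E}_\tau H(X\mid V_\Sc)&\le\mathbb{E}_\tau\sum_{i:\,\Gc_i\cap\Sc=\emptyset}H(X_i\mid X_{<i},\ws)\notag\\
&=p\,H(X\mid\ws)=p\,(K-1+\rho)L+p\,I(Z;\Pi).\label{eq:first}
\end{align}
By Lemma~\ref{lem:det}, $\Pi$ and any $K-1$ keys determine $K-1$ inputs. They also determine the last input, because $\Pi$ contains the sum. Hence
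\begin{equation}\label{eq:second}
\mathbb{E}_\tau H(W\mid\Pi,Z_\Sc)\le\mathbb{E}_\tau H\big(Z_{\tau(T+2)},\dots,Z_{\tau(K-1)}\mid\Pi,Z_\Sc\big)=\sum_{j=T+2}^{K-1}\alpha_j.
\end{equation}
Average (\ref{eq:split}) over $\tau$, insert (\ref{eq:first}) and (\ref{eq:second}), and divide by $m-1$. This gives (\ref{eq:key}) with $p/(m-1)$ in place of $1/K$. A group has at least two members and $m\le K-1$, so
$p\le\frac{m(m-1)}{K(K-1)}\le\frac{m-1}{K}$, and the lemma follows.
\end{IEEEproof}

The sum in (\ref{eq:key}) has $K-T-2=m-1$ terms. Thus the last term of (\ref{eq:key}) is the mean of the $m-1$ smallest numbers among $\alpha_1,\dots,\alpha_{K-1}$.

\subsection{Lower Bounds on Communication and Key Rates}
\subsubsection{Proof of $KR_X\ge(K-1)\frac{d+1}{d}+\rho$}
Put $Q=(\ws,Z)$, and define
\begin{equation}
h_i\triangleq H(X_i\mid X_{<i},Q),\qquad e_{i,k}\triangleq I(X_i;\Omega_k\mid X_{<i},Q).
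\end{equation}
Then $e_{i,s_i}=h_i$, and $\sum_ih_i=(K-1+\rho)L$ by Corollary~\ref{cor:ent}. For each listener $k\in\Dc_i$,
\begin{align}
\lambda_i\ge H(X_i\mid V_k^i,Z)&=I(\ws;X_i\mid V_k^i,Z)+H(X_i\mid V_k^i,Q)\notag\\
&\ge I(\ws;X_i\mid V_k^i,Z)+h_i-e_{i,k},\label{eq:len}
\end{align}
because $V_k^i$ is a function of $(\Omega_k,X_{<i},Q)$. We will sum (\ref{eq:len}) over all transmissions and their listeners.

A user's own transmissions add nothing to its view. By the chain rule, (\ref{eq:indep}) and (\ref{eq:rec}), every $k$ therefore satisfies
\begin{equation}\label{eq:learn}
\sum_{i:\,k\in\Dc_i}I(\ws;X_i\mid V_k^i,Z)=I(\ws;V_k\mid\Omega_k,Z)=L.
\end{equation}
Moreover, $\sum_kH(\Omega_k\mid Q)\le\sum_kH(\Omega_k)=H(\Omega)=H(\Omega\mid Q)+L$. It follows that
\begin{align}
\sum_i\sum_{k\in[K]}e_{i,k}&=\sum_k\big[H(\Omega_k\mid Q)-H(\Omega_k\mid X,Q)\big]\notag\\
&\le L+H(\Omega\mid Q)-H(\Omega\mid X,Q)=L+\sum_ih_i,
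\end{align}
where the last equality holds because $X$ is a function of $(\Omega,Q)$. Removing the terms $e_{i,s_i}=h_i$ leaves $\sum_i\sum_{k\in\Dc_i}e_{i,k}\le L$. Together with (\ref{eq:len}) and (\ref{eq:learn}), this yields
\begin{equation}
d\sum_i\lambda_i\ge KL+d\,(K-1+\rho)L-L.
\end{equation}
Dividing by $dL$ proves the bound.

\subsubsection{Proof of $R_Z\ge\theta(\rho)$}
The last term of (\ref{eq:key}) is at most $\alpha_1$. By Lemma~\ref{lem:sub} and (\ref{eq:alpha}),
\begin{equation}
\theta(\rho)L\le\frac1K\sum_k\big[I(Z_k;\Pi)+H(Z_k\mid\Pi)\big]=\frac1K\sum_kH(Z_k)\le L_Z.
\end{equation}

\subsubsection{Proof of $\rzs\ge(K-1)\theta(\rho)$}
The last term of (\ref{eq:key}) is also at most the mean of $\alpha_1,\dots,\alpha_{K-1}$. By (\ref{eq:alpha}),
\begin{equation}
\theta(\rho)L\le\frac{I(Z;\Pi)}{K}+\frac{H(Z\mid\Pi)}{K-1}\le\frac{H(Z)}{K-1}\le\frac{\lzs}{K-1}.
\end{equation}
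Every achievable tuple thus lies in the right side of (\ref{eq:region}). That set is closed, since $\rho\le R_U$ keeps $\rho$ bounded along any convergent sequence of tuples. This completes the proof of Theorem~\ref{thm:main}.

\subsection{One-Round Schemes: Proof of Theorem~\ref{thm:one}}
Fix a User $j$, and delete all transmissions whose group does not contain $j$. In a one-round scheme, this changes neither the remaining transmissions nor $V_j$. The proof of Lemma~\ref{lem:det} uses recovery at only one user other than $k$. Applied to the shortened scheme, it gives $H(W_k\mid V_j,Z_k)=0$ for all $k\ne j$. Using (\ref{eq:sec}) with $\Sc=\{j\}$, and $K\ge3$, we obtain
\begin{align}
H(Z_k)&\ge H(W_k\mid V_j)=H(W_k\mid\ws,W_j)=L,\qquad k\ne j,\\
H(Z\mid Z_j)&\ge H(Z\mid V_j)\ge H(W\mid V_j)=(K-2)L.
\end{align}
Since $j$ is arbitrary, the first bound holds for every user. Hence $L_Z\ge L$ and $\lzs\ge H(Z_j)+H(Z\mid Z_j)\ge(K-1)L$.

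\section{Conclusion}
We determined the optimal rate region of perfectly secure DSA against passive collusion when each transmission has $d$ listeners, chosen in advance. The source key rate $K-1$ is necessary if there is only one round, or if every largest coalition hears every transmission. When neither restriction applies, less key suffices, and for fixed $d$ and $T$ the rate stays bounded as the network grows. Our scheme needs the freedom to address any $d$ users, and for $d\ge2$ it relies on long inputs and a code obtained by a probabilistic argument. We have not addressed short explicit constructions or keys of unequal sizes.

\end{document}
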